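# The Aggregate Subgradient Method Takes Polylogarithmically Many Null Steps at Noncritical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The aggregate subgradient method minimizes a difference of convex (DC) functions $f_1-f_2$. It samples subgradients of $f_1$ on a sphere and keeps only two vectors. The known general bound on the number of its null steps is of order $\delta^{-2}$, where $\delta$ is the inner tolerance. It is proved that, at any fixed noncritical point in $\mathbb R^n$ and for any fixed radius, this number is $O(\ln^{q+1}(1/\delta))$. The integer $q\le n-1$ is determined by the angles in a shifted subdifferential of $f_1$ at the center of the sphere, and it also has a dimension-free bound. Uniform versions are given, one of which covers every iteration on a Lipschitz convex function with a sharp unique minimizer. For each $n\ge2$ an example with suitably chosen initial direction and subgradients shows that the exponent $n$ cannot be lowered.

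**Keywords:** Nonsmooth optimization, DC optimization, Aggregate subgradient, Null step, Complexity

## 1 Introduction

Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex and consider the problem

$$\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb R^n.\end{cases}\tag{1}$$

Bagirov, Taheri, Joki, Karmitsa and Mäkelä [1] proposed the aggregate subgradient method for Problem (1). Given a point $x$, a radius $\tau>0$ and $v\in\partial f_2(x)$, its inner loop works with the shifted spherical subdifferential

$$Q=\operatorname{conv}\bigcup_{\|d\|=1}\partial f_1(x+\tau d)-v .$$

The loop makes null steps until it finds a descent direction or an element of $Q$ of norm at most $\delta$. If $C$ bounds the norms in $Q$, there are $O\big((C/\delta)^2\ln(C/\delta)\big)$ null steps [1, Proposition 3]. The radius is reduced only after the tolerance has been reached, and the experiments in [1] use $\delta=10^{-7}$. It is therefore natural to ask at which points $x$ the cost can really be a power of $1/\delta$.

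The update in the inner loop goes back to Gilbert [7] and Wolfe [10]. Loops of this kind are known to stop in $O(C^2/\delta^2)$ steps [3, 11]. When each new vector minimizes a linear function over the set, the speed depends on the position of the origin. Convergence is linear if the origin is an interior point [6]. It can be sublinear if the origin is on the boundary [2], even for a ball [8]. The loop of [1] has no such minimization oracle.

Faster rates have been obtained with more structure or more information. Davis and Jiang [4] use essentially the same loop and prove a logarithmic bound, for suitable radii, near a minimizer with quadratic growth and an active manifold. A cutting plane procedure gives a logarithmic bound in fixed dimension [3]. Proximal bundle methods use linearization errors, and their null steps have been bounded in terms of the available decrease [5] and under piecewise smoothness [9].

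We show that the unmodified loop can need a power of $1/\delta$ steps only if the origin is on the boundary of

$$\Sigma=\partial f_1(x)-v,$$

a set that the loop never samples. In all other cases, and so at every noncritical point, the number of null steps is polylogarithmic, wherever the origin lies relative to $Q$. No smoothness or growth condition is needed. The exponent is governed by the number of vectors in $\Sigma$ with pairwise nonpositive inner products, and it is sharp in the worst case.

Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 gives some closing comments.

We write $S_1$ for the Euclidean unit sphere and $e_1,\dots,e_n$ for the coordinate vectors. The $\varepsilon$-subdifferential of a convex function $h$ is

$$\partial_\varepsilon h(x)=\{a:\ h(y)\ge h(x)+\langle a,y-x\rangle-\varepsilon\ \ \forall\, y\in\mathbb R^n\}.$$

A point $x$ is *critical* if $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$. For integers $i\le j$ we put $[i,j)=\{i,\dots,j-1\}$.

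## 2 Upper bounds on the number of null steps

Fix $x$, $\tau>0$, $v\in\partial f_2(x)$ and $c_1\in(0,1)$. The inner loop of [1] is as follows.

**Algorithm 1:** Inner loop of the aggregate subgradient method.

- **Step 1.** Choose $d_0\in S_1$ and $g_1\in\partial f_1(x+\tau d_0)-v$. Set $l=1$.
- **Step 2.** Set $r_l=\|g_l\|$. If $r_l\le\delta$, stop. Otherwise set $d_l=-g_l/r_l$.
- **Step 3.** If $f(x+\tau d_l)-f(x)\le-c_1\tau r_l$, stop.
- **Step 4.** (Null step). Choose $\xi_l\in\partial f_1(x+\tau d_l)-v$. Let $g_{l+1}$ be the point of least norm on the segment joining $g_l$ and $\xi_l$. Increase $l$ by one and go to Step 2.

Let $N$ be the number of null steps. The bounds of this section hold for all choices in Steps 1 and 4. Define the convex function

$$h(y)=\frac{f_1(x+\tau y)-f_1(x)}{\tau}-\langle v,y\rangle .$$

Then $h(0)=0$, $\xi_l\in\partial h(d_l)$, $\partial h(0)=\Sigma$ and $\partial_\varepsilon h(0)=\partial_{\tau\varepsilon}f_1(x)-v$.

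Let $C>0$ be an upper bound for the norms in $Q$, and let $0<\delta<C$. Dividing $f_1$, $f_2$, $v$ and $\delta$ by $C$ does not change $N$. We therefore assume $C=1$ in Propositions 1–4 and in all proofs of this section.

For each null step $l$ put

$$\eta_l=\langle\xi_l,d_l\rangle-h(d_l),\qquad \gamma_l=r_l+\langle\xi_l,d_l\rangle,\qquad \omega_l=\|\xi_l\|^2+r_l\langle\xi_l,d_l\rangle .$$

The *length* of the step is $t_l=\gamma_l/\omega_l$ if $\omega_l>0$, and $t_l=\infty$ otherwise. Let $B=2/(1-c_1)$.

**Proposition 1.** For every null step $l$ we have $\xi_l\in\partial_{\eta_l}h(0)$ and

$$\max\{r_l,\ \eta_l,\ |h(d_l)|,\ |\langle\xi_l,d_l\rangle|\}\le B\gamma_l/2\le Bt_l .\tag{2}$$

In particular, $t_l>\delta/B$. If $t_l<1$, then $g_{l+1}\neq0$, and $d_{l+1}=-g_{l+1}/r_{l+1}$ satisfies

$$\|d_{l+1}-d_l\|\le2t_l,\qquad \|d_{l+1}-d_l+t_l\xi_l\|\le3Bt_l^2 .\tag{3}$$

Moreover, $N$ is finite and

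$$\sum_{l=1}^N\gamma_l^2\le8\ln(1/\delta)+4 .\tag{4}$$

*Proof.* The subgradient inequality at $d_l$ reads $h(y)\ge\langle\xi_l,y\rangle-\eta_l$. Hence $\eta_l\ge0$ and $\xi_l\in\partial_{\eta_l}h(0)$.

The convexity of $f_2$ gives $f(x+\tau d_l)-f(x)\le\tau h(d_l)$. Since the test in Step 3 fails, $h(d_l)>-c_1r_l$. Therefore

$$\gamma_l=r_l+h(d_l)+\eta_l>(1-c_1)r_l+\eta_l,\qquad -r_l\le h(d_l)\le\langle\xi_l,d_l\rangle\le\gamma_l .$$

Together with $\omega_l\le2$ this proves (2).

Next, $\|\xi_l-g_l\|^2=\omega_l+r_l\gamma_l\le4$ and

$$\|g_l+\lambda(\xi_l-g_l)\|^2=r_l^2-2\lambda r_l\gamma_l+\lambda^2(\omega_l+r_l\gamma_l).$$

If $\omega_l>0$, the minimum is attained at $\lambda=r_l\gamma_l/(\omega_l+r_l\gamma_l)\in(0,1)$. Then $-g_{l+1}$ is a positive multiple of $z=d_l-t_l\xi_l$. For $t_l<1$ we have $z\ne0$ and $\|d_{l+1}-z\|=|1-\|z\||$. This number is at most $t_l$, and also at most $|1-\|z\|^2|\le(2B+1)t_l^2$. This gives (3).

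Finally, $\gamma_l\le2$, and the choice $\lambda=r_l\gamma_l/4$ shows that $r_{l+1}^2\le r_l^2(1-\gamma_l^2/4)$. As $\gamma_l>(1-c_1)\delta$, the number $N$ is finite. If $N\ge1$, then $\delta^2<r_N^2\le\exp(-\sum_{l<N}\gamma_l^2/4)$, and (4) follows. $\square$

The estimate (4) bounds the number of steps with large $\gamma_l$. We will show that a long sequence of the other steps produces the following configuration.

**Definition 1.** Vectors $a_1,\dots,a_p\in\partial_\varepsilon h(0)$ of norm at most one, not necessarily distinct, form an *$\varepsilon$-system of size $p$* if there is $d\in S_1$ such that

$$h(d)\le\varepsilon,\qquad |\langle a_s,d\rangle|\le\varepsilon\ \ \forall\, s,\qquad \langle a_s,a_{s'}\rangle\le\varepsilon\ \ \forall\, s\ne s' .$$

Fix $\varepsilon\in(0,1/2]$ and put $\alpha=\varepsilon/(6B)$ and $T(i,j)=\sum_{l\in[i,j)}t_l$. A *chain of size $p$* consists of indices $1\le i_1<\dots<i_p<j\le N+1$ such that $T(i_1,j)\le\alpha$ and

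$$t_{i_s}\le\alpha T(i_s,j),\qquad T(i_{s+1},j)\le\alpha T(i_s,j),\qquad s=1,\dots,p-1 .\tag{5}$$

An interval of indices *contains* this chain if it contains $[i_1,j)$.

**Proposition 2.** If there is a chain of size $p$, then there is an $\varepsilon$-system of size $p$.

*Proof.* Put

$$T_s=T(i_s,j),\qquad a_s=\frac1{T_s}\sum_{l\in[i_s,j)}t_l\xi_l,\qquad d=d_{i_1}.$$

For $l\in[i_1,j)$ we have $t_l\le\alpha$. By (2) and (3), $\eta_l\le B\alpha$, $|\langle\xi_l,d\rangle|\le(B+2)\alpha$ and $h(d)\le B\alpha$. Since $a_s$ is a convex combination of these $\xi_l$, it remains to estimate the mutual inner products.

Let $s<s'$ and $l\in[i_{s'},j)$. By (5), both $t_{i_s}$ and $T(l,j)$ are at most $\alpha T_s$. The subgradient inequality and (2) give

$$\langle\xi_l,d_{i_s}-d_l\rangle\le h(d_{i_s})-h(d_l)\le B(t_{i_s}+t_l)\le2B\alpha T_s .$$

Summing the inequalities (3) we get

$$\|d_l-d_j\|\le2\alpha T_s,\qquad \|d_{i_s}-d_j-T_sa_s\|\le3B\alpha T_s .$$

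These three estimates imply $\langle\xi_l,a_s\rangle\le(5B+2)\alpha\le\varepsilon$. Averaging over $l$ yields $\langle a_{s'},a_s\rangle\le\varepsilon$. $\square$

**Proposition 3.** Let $\Lambda=2+2\alpha^{-1}\ln(B/\delta)$ and $p\ge0$. If $T(i,j)\le\alpha$ and $[i,j)$ contains no chain of size $p+1$, then $j-i\le(3\Lambda)^p-1$.

*Proof.* We use induction on $p$. A nonempty interval with $T(i,j)\le\alpha$ contains a chain of size one, which settles the case $p=0$.

Let $p\ge1$ and $i<j$. Let $m\le j$ be the largest index such that $t_l>\alpha T(l,m)$ for all $l\in[i,m)$. Then $m>i$, and $T(l+1,m)<(1-\alpha)T(l,m)$ for these $l$. Hence

$$\delta/B<t_{m-1}\le(1-\alpha)^{m-1-i},$$

and so $m+1-i\le\Lambda$. If $m=j$, the proof is finished. Otherwise the maximality of $m$ provides $i_0\in[i,m+1)$ with

$$t_{i_0}\le\alpha T(i_0,m+1).\tag{6}$$

Group the indices $l\in[m+1,j)$ by the value of $\lfloor\log_{1+\alpha}T(i_0,l)\rfloor$. Since $\delta/B<T(i_0,l)\le1$, there are at most $\Lambda$ groups. Each has the form $\{l',\dots,l''\}$, where

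$$T(l',l'')\le\alpha T(i_0,l').\tag{7}$$

By (6) and (7), any chain contained in $[l',l'')$ remains a chain when $i_0$ is placed in front of it. Thus $[l',l'')$ contains no chain of size $p$. By induction each group has at most $(3\Lambda)^{p-1}$ elements. Therefore

$$j-i\le\Lambda+\Lambda(3\Lambda)^{p-1}\le(3\Lambda)^p-1 .\qquad\square$$

**Proposition 4.** Let $q\ge0$ be an integer and assume that there is no $\varepsilon$-system of size $q+1$. Then

$$N\le\big(A\ln(2/\delta)\big)^{q+1},$$

where $A$ depends only on $\varepsilon$ and $c_1$.

*Proof.* By Proposition 2 there is no chain of size $q+1$. Put $\beta=(\alpha/2)^{q+1}$ and call a step *long* if $t_l>\beta$.

First, we count the long steps. Suppose that $\gamma_l\le\beta\varepsilon/2$. Then the left-hand side of (2) is at most $\varepsilon$. Since $q+1$ copies of $\xi_l$ do not form an $\varepsilon$-system, $\|\xi_l\|^2>\varepsilon$. Hence $\omega_l>\varepsilon-\varepsilon^2\ge\varepsilon/2$ and $t_l\le\beta$. Thus every long step has $\gamma_l>\beta\varepsilon/2$. By (4), the number $P$ of long steps satisfies

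$$P\le\frac{32\ln(1/\delta)+16}{\beta^2\varepsilon^2}.$$

Next, we show that $T(i,j)\le\alpha$ whenever $[i,j)$ has no long step. Suppose that $T(i,j)>\alpha$. All the lengths involved are at most $\beta$, so we can choose $i_s\in[i,j)$ with

$$(\alpha/2)^s\le T(i_s,j)\le2(\alpha/2)^s,\qquad s=1,\dots,q+1 .$$

These indices satisfy $T(i_1,j)\le\alpha$ and (5). They form a chain of size $q+1$, a contradiction.

The steps that are not long form at most $P+1$ intervals, and Proposition 3 applies to each of them. Consequently $N\le(P+1)(3\Lambda)^q$. Substituting the values of $\beta$ and $\Lambda$ completes the proof. $\square$

It is classical that vectors in an open half-space with pairwise nonpositive inner products are linearly independent. We need a perturbed form of this fact.

**Proposition 5.** For every $\mu>0$ there is $\varepsilon(\mu)>0$, independent of $n$, with the following property. Let $0\le\varepsilon\le\varepsilon(\mu)$ and $w,d\in S_1$. If $a_1,\dots,a_p$ satisfy

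$$\|a_s\|\le1,\qquad\langle a_s,w\rangle\ge\mu,\qquad|\langle a_s,d\rangle|\le\varepsilon,\qquad\langle a_s,a_{s'}\rangle\le\varepsilon\ \ (s\ne s'),$$

then $p\le\min\{n-1,\lfloor\mu^{-2}\rfloor\}$.

*Proof.* We may assume $p\ge1$, so that $\mu\le1$. We have $p^2\mu^2\le\|\sum_sa_s\|^2\le p+p^2\varepsilon$. For small $\varepsilon$ this gives $p\le\lfloor(\mu^2-\varepsilon)^{-1}\rfloor=\lfloor\mu^{-2}\rfloor$.

If $p\ge n$, there is a relation $\sum_s\theta_sa_s=\theta d$ with $\sum_s|\theta_s|=1$, and then $|\theta|\le\varepsilon$. Changing signs if necessary, we may assume that the positive $\theta_s$ have sum at least $1/2$. For $z=\sum_{\theta_s>0}\theta_sa_s$ we obtain

$$\mu^2/4\le\|z\|^2=\sum_{\theta_s<0}|\theta_s|\langle z,a_s\rangle+\theta\langle z,d\rangle\le2\varepsilon .$$

This is impossible for $\varepsilon<\mu^2/8$. $\square$

**Definition 2.** The *index* $q(\Sigma)$ is the supremum of the integers $p$ for which there are $d\in S_1$ and $a_1,\dots,a_p\in\Sigma$, not necessarily distinct, such that

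$$\langle a,d\rangle\le0\ \ \forall\, a\in\Sigma,\qquad\langle a_s,d\rangle=0\ \ \forall\, s,\qquad\langle a_s,a_{s'}\rangle\le0\ \ \forall\, s\ne s' .$$

If no such vectors exist, then $q(\Sigma)=0$.

**Theorem 1.** Assume that $v$ is not a boundary point of $\partial f_1(x)$ in $\mathbb R^n$. This holds, in particular, if $x$ is not critical. Then $q=q(\Sigma)\le n-1$, and there is a constant $A$, independent of $\delta$ and of the choices in Algorithm 1, such that

$$N\le\big(A\ln(2C/\delta)\big)^{q+1}\qquad\forall\,\delta\in(0,C).$$

If $0\in\operatorname{int}\Sigma$, then $q=0$. If $0\notin\Sigma$, then $q\le\kappa^2$, where $\kappa=\max_{a\in\Sigma}\|a\|/\min_{a\in\Sigma}\|a\|$.

*Proof.* If $0\in\operatorname{int}\Sigma$, no direction $d$ satisfies Definition 2, so $q=0$. If $0\notin\Sigma$, let $w$ be the direction of the least norm element of $\Sigma$. Divide the vectors of Definition 2 by $\max_{a\in\Sigma}\|a\|$. Proposition 5 with $\mu=1/\kappa$ and $\varepsilon=0$ gives $q\le\min\{n-1,\kappa^2\}$.

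Suppose that $\varepsilon$-systems of size $q+1$ exist for arbitrarily small $\varepsilon>0$. Passing to a convergent subsequence we obtain a $0$-system of the same size. Its vectors belong to $\Sigma$, and its direction $d$ satisfies $\langle a,d\rangle\le h(d)\le0$ for all $a\in\Sigma$. This contradicts the definition of $q$. Hence Proposition 4 applies with some $\varepsilon\in(0,1/2]$. $\square$

**Remark 1.** If $f_1$ is differentiable at a noncritical point $x$, then $\kappa=1$. Thus $N=O(\ln^2(1/\delta))$ in every dimension, however nonsmooth $f_1$ is on the sphere.

Next we give a bound that is uniform over a class of problems.

**Theorem 2.** Let $\mu,\varepsilon_0>0$ and assume that $\|u-v\|\ge\mu$ for all $u\in\partial_{\tau\varepsilon_0}f_1(x)$. Then

$$N\le\big(A\ln(2C/\delta)\big)^{\min\{n,\ \lfloor C^2/\mu^2\rfloor+1\}}\qquad\forall\,\delta\in(0,C),\tag{8}$$

where $A$ depends only on $\mu/C$, $\varepsilon_0/C$ and $c_1$.

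*Proof.* The set $\partial_{\varepsilon_0}h(0)$ is closed and convex, so there is $w\in S_1$ with $\langle a,w\rangle\ge\mu$ on it. Take $\varepsilon=\min\{\varepsilon_0,\varepsilon(\mu),1/2\}$. By Proposition 5 every $\varepsilon$-system has size at most $\min\{n-1,\lfloor\mu^{-2}\rfloor\}$. Now apply Proposition 4. $\square$

**Corollary 1.** Let $X$ be a compact set without critical points and let $\tau_0>0$. Then $N=O(\ln^n(1/\delta))$ as $\delta\downarrow0$, uniformly in $x\in X$, $v\in\partial f_2(x)$ and $\tau\in(0,\tau_0]$.

*Proof.* Subgradients are bounded on bounded sets, so a single $C$ can be used. There is $\mu>0$ such that $\|u-v\|\ge\mu$ whenever $x\in X$, $u\in\partial_\mu f_1(x)$ and $v\in\partial f_2(x)$. Otherwise a limit along a sequence $\mu\downarrow0$ would give a critical point in $X$. Apply Theorem 2 with $\varepsilon_0=\mu/\tau_0$. $\square$

**Corollary 2.** Let $f_2=0$ and let $f_1$ be Lipschitz with constant $C$. Assume that $f_1(y)\ge f_1(x^*)+\mu\|y-x^*\|$ for some $x^*$, some $\mu>0$ and all $y$. Then (8) holds for all $x\in\mathbb R^n$ and all $\tau>0$, with $A$ depending only on $\mu/C$ and $c_1$.

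*Proof.* Choose $\mu'\in(0,\mu)$ with $\lfloor\mu'^{-2}\rfloor=\lfloor\mu^{-2}\rfloor$ and put $\varepsilon=\min\{\mu(\mu-\mu')/4,\varepsilon(\mu')\}$. Note that $\mu\le C=1$.

If $\|x-x^*\|\le\mu\tau/4$, then $h(d)\ge\mu(1-\mu/4)-\mu/4\ge\mu/2>\varepsilon$ on $S_1$. In this case there are no $\varepsilon$-systems.

Otherwise put $w=(x-x^*)/\|x-x^*\|$. Every $a\in\partial_{\tau\varepsilon}f_1(x)$ satisfies

$$\langle a,w\rangle\ge\frac{f_1(x)-f_1(x^*)-\tau\varepsilon}{\|x-x^*\|}\ge\mu-\frac{4\varepsilon}{\mu}\ge\mu' ,$$

so Proposition 5 bounds the size of the $\varepsilon$-systems. In both cases Proposition 4 gives (8). $\square$

## 3 Lower bounds on the number of null steps

In the constructions of this section $f_2=0$, $x=0$, $\tau=1$ and $f_1=h$. The first example is the classical zigzag (see [2]). It shows that the assumption of Theorem 1 cannot be omitted.

**Example 1.** Let $h(y)=\max\{|y_1|,-y_2\}$ on $\mathbb R^2$. Then $\Sigma=Q$ is a triangle with the origin on one side. Since $h\ge0$, the test in Step 3 always fails.

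Take $d_0=-e_2$ and $\xi_1=e_1$, and write $u_l=-g_l/r_l^2$. Then $u_2=(-1,1)$. If $u_l=(\pm1,z_l)$ with $z_l\ge1$, then $\xi_l=\pm e_1$ and $\langle u_{l+1},\xi_l\rangle=\langle u_{l+1},g_l\rangle=-1$. Hence $u_{l+1}=(\mp1,z_l+2/z_l)$. It follows that $r_l^{-2}\le8l$ and $N\ge\delta^{-2}/8-1$.

If the center is moved to any point of differentiability with $\|x\|<1$, the set $Q$ remains the same triangle. Nevertheless, $N=O(\ln^2(1/\delta))$ by Remark 1.

To show that the exponent in Theorem 1 is sharp, we steer the directions by adding radial components to the subgradients.

**Proposition 6.** Let $d,d^+\in S_1$ make an angle $\theta\in(0,\pi/2)$, let $\zeta$ lie in their span, and let $r>0$. Put

$$\eta=-\frac{\langle\zeta,d^+\rangle}{\cos\theta}-r,\qquad\xi=\zeta+\eta d .\tag{9}$$

If $\langle\xi,d\rangle\ge0$, then the point of least norm on the segment joining $-rd$ and $\xi$ is $-(r\cos\theta)d^+$.

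*Proof.* The two end points lie in the span of $d$ and $d^+$, and both have inner product $-r\cos\theta$ with $d^+$. Hence $-(r\cos\theta)d^+$ is the point of least norm on the line through them. Its inner product with $d$ is $-r\cos^2\theta$, which lies between $-r$ and $\langle\xi,d\rangle$. So it belongs to the segment. $\square$

Let $n\ge2$, $s_1=1/4$ and $s_{m+1}=s_m/(2(m+1)^2)$. Put $b_1=e_1$ and $b_j=e_j-e_{j-1}/2$ for $2\le j\le n$. Define

$$\sigma_1(y)=\sup_{m\ge1}\Big(1+\frac1m\Big)(-y_1-2s_{m+1}y_2),\qquad\sigma_j(y)=-\langle b_j,y\rangle\quad(2\le j\le n),$$

$$\sigma=\max_{1\le j\le n}\sigma_j,\qquad h(y)=\sigma(y)+K\max\{\|y\|-1,0\},\qquad K=6\cdot4^n .\tag{10}$$

The set $\Sigma=\partial h(0)$ is the closed convex hull of the gradients of the linear forms above. All its elements have norm at most $3$ and coordinate sum at most $-1/2$. Thus the origin is not critical, and $\kappa^2\le36n$. For $d\in S_1$ we have $\partial h(d)=\partial\sigma(d)+[0,K]d$.

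**Theorem 3.** Let $n\ge2$, $c_1\in(0,1)$, and let $h$ be given by (10). There is $c>0$, depending only on $n$, such that for every sufficiently small $\delta>0$ some choice of $d_0$ and of the subgradients in Algorithm 1 gives

$$N\ge c\,\frac{\ln^n(1/\delta)}{\ln\ln(1/\delta)} .$$

*Proof.* A *move* is a transition from $y$ to $y^+=y-t\zeta$, where $\sigma(y)\ge0$, $\zeta\in\partial\sigma(y)$ and $t>0$. We construct a long sequence of moves and then realize each of them as a null step.

Two properties of $\sigma_1$ will be used.

- If $y_1,y_2\ge0$, then $\sigma_1(y)\le0$. If in addition $y_1=0$, then $\sigma_1(y)=0$ and $-b_1\in\partial\sigma_1(y)$, because $\sigma_1(z)\ge-z_1$ for all $z$.
- If $y_1=-s_my_2<0$, then the supremum is attained only by the $m$-th form. Indeed, this form equals $(1+\frac1{m+1})s_my_2>0$, the later forms are smaller, and the earlier ones are negative.

*Construction of the moves.* Fix an integer $k\ge2$ and put $M=\lceil k/\ln k\rceil$. For $j=2,\dots,n$ we define a sequence of moves called a *$j$-cycle*. It starts at a point with $y_1=\dots=y_{j-1}=0$ and $y_j=p>0$. It changes only the first $j$ coordinates and never decreases $y_j$. It ends with $y_1=\dots=y_{j-1}=0$ and $y_j=R_jp$, where $R_j\in[5,11]$ does not depend on $p$. A $j$-cycle is used only when all $\sigma_i$ with $i>j$ are nonpositive at its end point. They are then nonpositive throughout the cycle.

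A $2$-cycle begins with moves along $b_1$ and $b_2$, which change $(y_1,y_2)$ as follows:

$$(0,p)\to(2p,p)\to(-5p/2,\,10p).$$

Now $y_1=-s_1y_2$. For $m=1,\dots,M$ move along $e_1+2s_{m+1}e_2$, stopping at $y_1=-s_{m+1}y_2$ if $m<M$ and at $y_1=0$ if $m=M$. The two properties above show that all these transitions are moves. The $m$-th of the last $M$ moves multiplies $y_2$ by at most $1+2s_ms_{m+1}$. Since $\sum_m2s_ms_{m+1}\le1/32$, we get $R_2\in[10,11]$.

For $j\ge3$ put $p'=2pR_{j-1}^{-k}$. A $j$-cycle has three parts.

1. Move along $b_1$ until $y_1=2^{2-j}p'$. Then, for $i=2,\dots,j-1$, move along $b_i$ until $y_{i-1}=0$. Before the move along $b_i$, the function $\sigma_i$ is the only positive one among $\sigma_1,\dots,\sigma_n$. At the end $y_{j-1}=p'$.
2. Perform $k$ successive $(j-1)$-cycles. They raise $y_{j-1}$ to $2p$, so $\sigma_j\le0$ throughout and $\sigma=\sigma_j=0$ at the end.
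3. Move along $b_j$ until $y_{j-1}=0$. Then $y_j=5p$, so $R_j=5$.

Start at $y=e_n$ and perform $k$ successive $n$-cycles. This gives at least $Mk^{n-1}$ moves.

*Estimates for one move.* Write $d=y/\|y\|$ and $d^+=y^+/\|y^+\|$, and let $\theta$ be the angle between them. By induction on $j$, during a $j$-cycle we have $|y_i|\le2^{j-i}y_j$ for $i\le j$. Hence $\|y\|\le2^ny_n$ at all points, and $1\le y_n\le11^k$.

The products $y_iy_i^+$ are nonnegative, except in the second move of a $2$-cycle, where $y_1y_1^+=-y_2y_2^+/2$. Therefore $\langle y,y^+\rangle\ge y_ny_n^+/2$ and

$$\cos\theta\ge4^{-n}/2 .\tag{11}$$

For a move along $b_i$ we have $-\langle\zeta,y^+\rangle\ge y_i^+$. For the other moves $-\langle\zeta,y^+\rangle\ge s_{M+1}y_2^+$. Every cycle starts with $p\ge11^{-nk}$, so the coordinates in these two bounds are at least $2^{-n}11^{-nk}$. Consequently

$$-\langle\zeta,d^+\rangle\ge\rho:=4^{-n}11^{-(n+1)k}s_{M+1}.\tag{12}$$

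Since $\langle\zeta,d\rangle=\sigma(d)\ge0$, this also shows that $\theta>0$.

*Realization by Algorithm 1.* Put $g_1=-(\rho/2)e_n\notin\Sigma$ and let $\zeta_0$ be its projection onto $\Sigma$. Write $g_1=\zeta_0+\eta_0d_0$ with $d_0\in S_1$ and $0<\eta_0\le4$. Then $\zeta_0\in\partial\sigma(d_0)$, so $g_1\in\partial h(d_0)$ is an admissible choice in Step 1. It gives $d_1=e_n$.

Suppose that the current aggregate is $-rd$ with $\delta<r\le\rho/2$, and that the next move leads from $d$ to $d^+$. The test in Step 3 fails because $h(d)=\sigma(d)\ge0$. By (11) and (12), the number $\eta$ in (9) belongs to $(0,K]$. Thus $\xi\in\partial h(d)$ and $\langle\xi,d\rangle>0$. By Proposition 6 the next aggregate is $-(r\cos\theta)d^+$. Hence the algorithm can follow all the moves, provided that the norms stay above $\delta$.

*The final norm.* Let $W$ and $W^+$ be the coordinate sums of $y$ and $y^+$. Each direction used above has norm at most three times its coordinate sum. Hence $W^+>W\ge1$ and

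$$\sin\theta\le\frac{\|y^+-y\|}{\|y^+\|}\le3\sqrt n\,\frac{W^+-W}{W^+}\le3\sqrt n\,\ln\frac{W^+}{W}.$$

By (11), $-\ln\cos\theta\le\tan\theta\le2\cdot4^n\sin\theta$. Since $W$ grows from $1$ to at most $11^k$, the sum of $-\ln\cos\theta$ over all moves is $O(k)$. Also $s_{M+1}=2^{-M-2}((M+1)!)^{-2}$, so $\ln(1/\rho)=O(k)$.

Thus all aggregates have norm at least $e^{-Dk}$, where $D$ depends only on $n$. Taking the largest $k$ with $e^{-Dk}>\delta$ we obtain $N\ge Mk^{n-1}\ge k^n/\ln k$. This completes the proof. $\square$

By Theorem 1 the example has index $n-1$. Hence the exponent $q+1$ is the best possible one for each $q\ge1$. Since $\kappa^2\le36n$, a bound on the exponent in terms of $\kappa$ alone must be at least of order $\kappa^2$. Note also that the projection argument in the proof applies to every sufficiently small $g_1$, so $0\in\operatorname{int}Q$. In contrast to the setting of [6], this does not force linear convergence.

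**Remark 2.** The choice of subgradients can be eliminated if the function is allowed to depend on $\delta$. Write $\xi_l=\zeta_l+\eta_ld_l$ for the finitely many subgradients used above, with $\xi_0=g_1$.

The vector $\zeta_l$ is determined by $d_l$. The direction $d_0$ is the only one with $\sigma<0$. Where $\sigma>0$, the maximizing form is unique. Where $\sigma=0$, the move is along $b_j$ if $y_{j-1}=2y_j>0$, which holds for at most one $j$, and along $b_1$ otherwise.

Fix a small $\nu\in(0,\min_l\eta_l)$ and put $\varphi_l(y)=\langle\xi_l,y\rangle-\eta_l+\nu$. Then $\varphi_l(d_l)=\sigma(d_l)+\nu$, and for $d_m\ne d_l$

$$\varphi_l(d_l)-\varphi_m(d_l)=\langle\zeta_l-\zeta_m,d_l\rangle+\eta_m\big(1-\langle d_m,d_l\rangle\big)>0 .$$

Perturb the lengths of the moves slightly so that all directions become distinct. Keep the $\zeta_l$ and recompute $\eta_l$, $l\ge1$, from (9). The strict inequalities persist. For pairs of directions that coincided, the first term above is zero and the second is now positive.

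Hence $\max\{\sigma,\max_l\varphi_l\}$ is differentiable at each $d_l$ with gradient $\xi_l$, and the run is forced once $d_0$ is chosen. This function equals $\sigma$ near the origin, is at most $\sigma+\nu$ on the unit ball, and has a Lipschitz constant bounded in terms of $n$. It therefore satisfies the assumptions of Theorem 2 with constants depending only on $n$.

## 4 Concluding remarks

At a fixed center and radius, the two-subgradient loop of [1] takes $O(\ln^n(1/\delta))$ null steps unless the chosen subgradient of $f_2$ lies on the boundary of $\partial f_1(x)$. The exponent $n$ is sharp for $n\ge2$. It can be replaced by $q(\Sigma)+1$, which is at most two at a noncritical point where $f_1$ is differentiable. In the boundary case the order $\delta^{-2}$ can occur.

The constants obtained here are large, and they may deteriorate as the boundary case is approached. The results describe the dependence on $\delta$ and do not give practical iteration counts. They also do not bound the number of serious steps. It remains open whether the factor $\ln\ln(1/\delta)$ between Theorems 1 and 3 can be removed.
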